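\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Tiny-Tasks Fork-Join Bound by Counting \\
{\huge One invariant for waiting and sojourn times with exponential tasks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-queue fork-join system, each job is split into $k$ tasks that $l$ servers take from a common FIFO queue. For iid inter-arrival times and independent, iid exponential task service times, Bora, Walker, and Fidler give exponential tail bounds on the waiting time of every task and the sojourn time of every job. We give a short, self-contained proof of their theorem under the same assumptions. The proof compares the tail of the number of unfinished tasks with a multiple of one fixed sequence. An arriving task raises the multiple by a fixed factor, and a tick of the service clock lowers it by the same factor. The waiting and sojourn time bounds are this one inequality read at two levels. No martingale, max-plus representation, comparison queue, or order statistic is needed. At every positive delay both bounds improve by a constant factor, and for the stable M$\mid$M$\mid$1 queue they equal the stationary tails.
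\end{abstract}

%------------------------------------------------------------------------
\section{Introduction}
\label{sec:introduction}

A parallel job is finished only when its slowest task is. Cutting jobs into many more tasks than there are servers, known as using ``tiny tasks''~\cite{ousterhout}, spreads the work more evenly and limits the harm that one slow task can do. Bora, Walker, and Fidler~\cite{bora} weigh this gain against the cost of scheduling the extra tasks. Their main theorem~\cite[Th.~2]{bora} bounds the waiting and sojourn time distributions of a single-queue fork-join system with iid inter-arrival times and iid exponential tasks. For the proof they refer to their conference paper~\cite{fidler:tinytasks}.

This paper proves that theorem from two one-step calculations and an induction over the jobs. The only outside facts it uses are textbook properties of the exponential distribution and the Poisson process.

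\subsection{Systems, models, and earlier results}

In the conventional {\bf fork-join} model every server has its own queue and receives one task of each job. Rizk, Poloczek, and Ciucu~\cite{rizk} bound its delays with the martingale method that Kingman~\cite{kingman64} introduced for the GI$\mid$GI$\mid$1 queue.

In the {\bf single-queue fork-join} model the servers share one queue of tasks. Nelson, Towsley, and Tantawi~\cite{nelson} study its mean sojourn time. For exponential tasks, Fidler, Walker, and Jiang~\cite[Th.~4]{fidler:multiserver} obtain tail bounds when the number of tasks per job, $k$, equals the number of servers, $l$. The case $k \ge l$ is the subject of~\cite{fidler:tinytasks,bora}.

Seen task by task, this system is the batch arrival queue GI$^X\mid$M$\mid l$, whose stationary distributions can be expressed through the roots of a characteristic equation~\cite{chaudhry}. The bounds considered here are explicit and hold for every job of an initially empty system.

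\subsection{Introduction to the counting argument}

Fix a task, and count the unfinished tasks up to and including it. The task is still waiting exactly when this count exceeds $l$. If it is the last task of its job, and jobs depart in order, the job is still present exactly when the count exceeds zero. One tail bound on the count therefore controls both delays. We choose the shape of this bound so that service and arrivals change nothing but its prefactor.

The ingredients have classical sources. Proving a tail bound by showing that the queue's dynamics preserve it is Kingman's inductive method~\cite{kingman70}; see~\cite{fan} for a recent development. Generating service from a Poisson clock is uniformization~\cite{jensen}, and the step for a single tick is an instance of stochastic monotonicity~\cite{daley}. The shape we use is the tail of a quasi-stationary distribution, a notion developed for birth-death processes in~\cite{cavender,vandoorn}. For a single server, Ross~\cite{ross} already sharpened the prefactor in Kingman's bound. Our contribution is to combine these ideas into one invariant that covers both the queueing and the join. No theorem of these papers is assumed.

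%------------------------------------------------------------------------
\section{Delay bounds for parallel systems}
\label{sec:background}

We first fix the model, in the notation of~\cite{bora}, and then recall the theorem and the established route to it.

\subsection{Notation and background}
\label{sec:model}

Job $n \ge 1$ has {\bf arrival time} $A(n)$ and consists of $k$ tasks. The system is empty before job~1 arrives. The {\bf inter-arrival times} $A(n,n+1)=A(n+1)-A(n)$ are iid. The {\bf task service times} are iid $\text{Exp}(\mu)$ and independent of the arrivals. Tasks are queued by job, and within a job by index. Whenever one of the $l$ servers is free, it takes the first waiting task and serves it to completion.

The {\bf waiting time} $W_i(n)$ runs from $A(n)$ until task $i$ of job $n$ starts service. As in~\cite{bora}, jobs depart in order, so the {\bf sojourn time} $T(n)$ runs from $A(n)$ until all tasks of jobs $1,\dots,n$ are finished. If jobs may overtake each other, sojourn times can only decrease, and the bounds remain valid.

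An {\bf envelope rate} $\rho_A(-\theta)$ of the arrivals is a number such that
\begin{equation*}
\mathsf{E}\bigl[e^{-\theta A(n,n+1)}\bigr] \le e^{-\theta\rho_A(-\theta)} .
\end{equation*}
The bounds involve two further rates,
\begin{equation*}
\rho_Z(\theta) = \frac{1}{\theta}\ln\frac{l\mu}{l\mu-\theta},
\qquad
\rho_X(\theta) = \frac{1}{\theta}\sum_{r=1}^{l}\ln\frac{r\mu}{r\mu-\theta},
\end{equation*}
defined for $\theta\in(0,l\mu)$ and $\theta\in(0,\mu)$, respectively. In our proof they serve only as abbreviations.

\subsection{State of the art for tiny tasks}
\label{sec:state}

Let $k\ge l$, and let $\theta\in(0,\mu)$ satisfy $k\rho_Z(\theta)\le\rho_A(-\theta)$. The statement of~\cite[Th.~2]{bora} is that for all $n\ge1$ and $i\in[1,k]$,
\begin{align}
\mathsf{P}[W_i(n)\ge\tau] &\le e^{\theta(i-1)\rho_Z(\theta)}e^{-\theta\tau},
\label{eq:oldwait}\\
\mathsf{P}[T(n)\ge\tau] &\le e^{\theta((k-1)\rho_Z(\theta)+\rho_X(\theta))}e^{-\theta\tau}.
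\label{eq:oldsojourn}
\end{align}

The established route follows the start times of the tasks.\footnote{The text of~\cite{fidler:tinytasks} was not available to us. This outline is based on the account of its proof in~\cite[Secs.~5 and~6]{bora}, the proof of~\cite[Lem.~1]{bora}, and the method of~\cite{fidler:multiserver}.} It uses the gap $Z$ from the start of a task until a server is next free, and the time $X$ from the start of a job's last task until the job departs. A complete proof along this route has four parts.
\begin{enumerate}
\item Unroll the recursion for the start times into a maximum of partial sums of gaps and inter-arrival times.
\item Dominate the gaps and $X$ jointly by independent variables. This is needed because their actual distributions depend on how many servers are busy, and hence on the past.
\item Bound the maximum using an exponential supermartingale and Doob's inequality.
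\item Find the moment generating function of the largest of $l$ exponentials, which dominates $X$.
\end{enumerate}
One can shorten this by coupling the system to a single server with Erlang service times and invoking Kingman's bound, with either of its proofs~\cite{kingman64,kingman70}. That bound then takes the place of parts 1 and 3, while parts 2 and 4 remain. The proof below uses none of the four parts.

%------------------------------------------------------------------------
\section{Single-queue fork-join by counting tasks}
\label{sec:proof}

\begin{theorem}[Tiny tasks fork-join bounds]
\label{th:main}
Consider the system of Sec.~\ref{sec:model}, with $l\ge1$ servers, $k\ge1$ iid $\text{\rm Exp}(\mu)$ tasks per job, and iid inter-arrival times with envelope rate $\rho_A(-\theta)$. Let $\theta\in(0,\mu)$ satisfy $k\rho_Z(\theta)\le\rho_A(-\theta)$. Then for all $n\ge1$, $i\in[1,k]$, and $\tau>0$,
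\begin{align}
\mathsf{P}[W_i(n)\ge\tau] &\le e^{\theta(i-2)\rho_Z(\theta)}e^{-\theta\tau},
\label{eq:wait}\\
\mathsf{P}[T(n)\ge\tau] &\le e^{\theta((k-2)\rho_Z(\theta)+\rho_X(\theta))}e^{-\theta\tau}.
\label{eq:sojourn}
\end{align}
\end{theorem}

Th.~\ref{th:main} contains~\cite[Th.~2]{bora}. For $\tau>0$ its bounds are those of~\eqref{eq:oldwait} and~\eqref{eq:oldsojourn} multiplied by $1-\theta/(l\mu)<1$. For $\tau\le0$ the right-hand sides of~\eqref{eq:oldwait} and~\eqref{eq:oldsojourn} are at least one, so there is nothing to prove.

\begin{proof}
Put $z=e^{\theta\rho_Z(\theta)}=l\mu/(l\mu-\theta)$, and define the positive, decreasing sequence $g(1),g(2),\dots$ by
\begin{equation}
g(l)=1, \qquad g(x+1)=\left(1-\frac{\theta}{\mu\min\{x,l\}}\right)g(x).
\label{eq:g}
\end{equation}
Call a random count $N$ {\bf $c$-bounded} if $\mathsf{P}[N\ge x]\le c\,g(x)$ for all integers $x\ge1$.

For $i\in[0,k]$ and $t\ge0$, let $N_i(n,t)$ count those of the first $(n-1)k+i$ tasks that are unfinished at time $A(n)+t$. We will show that
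\begin{equation}
\mathsf{P}[N_i(n,t)\ge x]\le z^{i-1}e^{-\theta t}g(x) \quad\text{for all } x\ge1.
\label{eq:invariant}
\end{equation}

\emph{Arrivals: if $N$ is $c$-bounded and $cz\ge1$, then $N+1$ is $cz$-bounded.} For $x\le l$ this is trivial, because $cz\,g(x)\ge1$. For $x>l$ we have $\mathsf{P}[N+1\ge x]\le c\,g(x-1)=cz\,g(x)$.

\emph{Service: if $N_i(n,0)$ is $c$-bounded, then $N_i(n,t)$ is $ce^{-\theta t}$-bounded.} Later tasks never delay the counted ones, so when the count is $x$, exactly $\min\{x,l\}$ counted tasks are in service. By memorylessness, we may generate the service after $A(n)$ from an independent Poisson clock of rate $l\mu$. Each tick picks a server uniformly at random and finishes its task, if it has one. A tick thus lowers a count of $x$ by one with probability $p_x=\min\{x,l\}/l$. If the count $N$ before a tick is $c$-bounded, then by~\eqref{eq:g} the count $N'$ after it satisfies
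\begin{equation}
\begin{split}
\mathsf{P}[N'\ge x] &= (1-p_x)\mathsf{P}[N\ge x]+p_x\mathsf{P}[N\ge x+1]\\
&\le c\bigl((1-p_x)g(x)+p_x\,g(x+1)\bigr)\\
&= c\left(1-\frac{\theta}{l\mu}\right)g(x)=\frac{c}{z}\,g(x).
\end{split}
\label{eq:tick}
\end{equation}
After $m$ ticks the count is therefore $cz^{-m}$-bounded. The number $M$ of ticks in time $t$ is Poisson with mean $l\mu t$, and is independent of the initial count and of the servers picked. Averaging over it gives the factor $\mathsf{E}[z^{-M}]=e^{-l\mu t(1-1/z)}=e^{-\theta t}$.

\emph{Induction.} Suppose that the backlog $N_0(n,0)$ found by job $n$ is $z^{-1}$-bounded. This holds for $n=1$, where the backlog is zero. Since $N_i(n,0)=N_0(n,0)+i$, applying the arrival step $i$ times and then the service step gives~\eqref{eq:invariant} for job $n$. The next job finds the backlog $N_0(n+1,0)=N_k(n,A(n,n+1))$. The process $N_k(n,\cdot)$ is determined by service times and earlier inter-arrival times, so it is independent of $A(n,n+1)$. Hence, by~\eqref{eq:invariant}, this backlog is $c$-bounded with
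\begin{equation*}
c=z^{k-1}\mathsf{E}\bigl[e^{-\theta A(n,n+1)}\bigr]
\le \frac{e^{\theta(k\rho_Z(\theta)-\rho_A(-\theta))}}{z}\le \frac{1}{z}.
\end{equation*}
This proves~\eqref{eq:invariant} for all $n$.

\emph{Delays.} We have $W_i(n)>t$ exactly when $N_i(n,t)\ge l+1$, and $T(n)>t$ exactly when $N_k(n,t)\ge1$. By~\eqref{eq:g},
\begin{equation*}
g(l+1)=\frac1z, \qquad
g(1)=\prod_{r=1}^{l-1}\frac{r\mu}{r\mu-\theta}=\frac{e^{\theta\rho_X(\theta)}}{z}.
\end{equation*}
Inserting these two values into~\eqref{eq:invariant} and letting $t\uparrow\tau$ gives~\eqref{eq:wait} and~\eqref{eq:sojourn}.
\end{proof}

The exponential distribution enters only through the clock in the service step. Idle servers need no separate treatment, since~\eqref{eq:tick} is the same calculation below and above level $l$.

\subsection{Origin of the invariant}

The sequence $g$ does not have to be guessed. For a bound to decay like $e^{-\theta t}$, each tick of a clock of rate $l\mu$ should shrink it by the factor $1-\theta/(l\mu)$. Requiring this in~\eqref{eq:tick} at every level forces the recursion~\eqref{eq:g}. In other words, $g(x)/g(1)$ is the tail of the quasi-stationary distribution with decay rate $\theta$ of the system without arrivals. Above level $l$ it is geometric, which accounts for queueing. The product of its ratios below level $l$ accounts for the join.

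\subsection{Tightness and range of the bounds}

Take $k=l=1$ and Poisson arrivals of rate $\lambda<\mu$. Then $\theta=\mu-\lambda$ is admissible, and Th.~\ref{th:main} gives, for $\tau>0$,
\begin{align*}
\mathsf{P}[W_1(n)\ge\tau] &\le \frac{\lambda}{\mu}e^{-(\mu-\lambda)\tau},\\
\mathsf{P}[T(n)\ge\tau] &\le e^{-(\mu-\lambda)\tau}.
\end{align*}
These are the stationary tails of the M$\mid$M$\mid$1 queue, so both bounds are attained as $n\to\infty$. We make no claim of tightness for general $k$ and $l$.

The waiting time bound~\eqref{eq:wait} also holds on the larger range $\theta\in(0,l\mu)$, still subject to $k\rho_Z(\theta)\le\rho_A(-\theta)$. To see this, define $c$-boundedness using only the levels $x\ge l$, where $g(x)=z^{l-x}$. At these levels neither the arrival step nor the service step refers to a level below $l$. The same proof then gives~\eqref{eq:invariant} for $x\ge l$, and~\eqref{eq:wait} needs only $x=l+1$.

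%------------------------------------------------------------------------
\section{Conclusions}
\label{sec:conclusions}

For a single-queue fork-join system with iid inter-arrival times and iid exponential tasks, the waiting and sojourn time bounds of Bora, Walker, and Fidler are two cases of one inequality for the number of unfinished tasks. Each arriving task multiplies its prefactor by $z$, and each tick of the service clock divides it by $z$. The condition $k\rho_Z(\theta)\le\rho_A(-\theta)$ ensures that, on average, the prefactor does not grow from one job to the next. This proves their theorem in full, with smaller constants and without the restriction $k\ge l$.

\end{document}
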